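\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the Hucker--Wahl bounds for principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hucker and Wahl bounded the conditional prediction risk of principal component regression (PCR) with sub-Gaussian design in two regimes, separated by an effective rank condition. We derive both bounds from one deterministic estimate, which rests on the triangle inequality and a rank count. Its hypotheses are checked with a single covering lemma, proved in full. No eigenvector perturbation theory and no chaining are used. In the high-dimensional regime, the argument also removes a confidence factor from the variance term.
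\end{abstract}

\section{Introduction}

Consider independent and identically distributed observations $(Y_i,X_i)$ from the linear model
\begin{equation}\label{EqModel}
Y_i=\langle f,X_i\rangle+\epsilon_i,\qquad 1\le i\le n.
\end{equation}
The unknown parameter $f$ belongs to a real separable Hilbert space $\mathcal H$, the $X_i$ are copies of a centered random vector $X$ with $\E\|X\|^2<\infty$, and the errors satisfy $\E(\epsilon_i\,|\,X_i)=0$ and $\E(\epsilon_i^2\,|\,X_i)=\sigma^2$. Principal component regression (PCR) estimates $f$ by least squares over the span of the first $d$ eigenvectors of the empirical covariance operator $\hat\Sigma$.

Hucker and Wahl \cite{HW} proved two bounds for the prediction risk of PCR. The first applies when the tail of the population covariance $\Sigma$ has small effective rank compared with $n$. The second applies when this rank is large, and it allows $d$ to go up to the interpolation point $d=n$. Their proof draws on the eigenvalue deviation inequalities of Rei\ss{} and Wahl \cite{RW}, the chaining bound of Koltchinskii and Lounici \cite{KL}, a Gram matrix bound of Bartlett et al.~\cite{BLLT}, and a high probability version of the perturbation bound in \cite{RW} for the excess risk of principal component analysis (PCA). The last tool controls how much the leading population directions leak into the later empirical eigenvectors.

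The aim of this note is to prove both bounds from first principles. Let $\Sigma_{\le k}$ be the part of $\Sigma$ carried by its first $k$ eigenvectors. If the sample does not shrink these directions too much, and has variance at most $\mu$ in all directions orthogonal to them, then the triangle inequality gives
\begin{equation}\label{EqKey}
\Sigma_{\le k}\preceq 8(\hat\Sigma+\mu I).
\end{equation}
This controls the bias. The variance of PCR is proportional to $\tr(T\Sigma T)$, where $T$ is the truncated inverse square root of $\hat\Sigma$. The operator $T\Sigma_{\le k}T$ has rank at most $k$, however large $d$ is, and \eqref{EqKey} bounds its norm. This bounds its trace, and with it all the leakage, without locating any empirical eigenvector.

Splitting the design into leading and remaining directions is the method of Bartlett et al.~\cite{BLLT} and Tsigler and Bartlett \cite{TB} for minimum-norm interpolation and ridge regression. The random matrix estimates that we need are known as well, and are credited where we reprove them. From \cite{HW} we keep the bias-variance decomposition, the idea of measuring the bias in the empirical norm, and the final trace inequality \eqref{EqLast}. Our contribution is the reduction in Lemma~\ref{LemDet}, which makes the results of \cite{RW,KL} unnecessary.

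Among later analyses of PCR, the closest is that of Kim et al.~\cite{KFBLW}. For PCR with a spectral threshold, they obtain bounds with a finer dependence on $f$ than those considered here, and their variance term is already free of a confidence factor. They assume independent coordinates, which Theorem~\ref{ThmClassical} below does not, and they combine leave-one-out arguments with Schur multipliers and matrix divided differences. Lecu\'e, Li, and Shang \cite{LLS} treat PCR by a feature space decomposition, under a spectral gap condition.

\subsection{Basic notation}

For self-adjoint operators, $A\preceq A'$ means that $A'-A$ is positive semi-definite. The operator $g\otimes h$ maps $x$ to $\langle h,x\rangle g$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ both in $\mathcal H$ and in Euclidean spaces. We put $\|Z\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\E|Z|^p)^{1/p}$ for a real random variable $Z$. Empty sums are zero.

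\section{Main results}

We first fix the setting and then state the two bounds, in a slightly stronger form than in \cite{HW}. The proofs follow in Sections~\ref{SecTools} and~\ref{SecProofs}.

\subsection{Principal component analysis}

Write the population and empirical covariance operators as
\[
\Sigma=\E(X\otimes X)=\sum_{j\ge1}\lambda_jP_j,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_{j\ge1}\hat\lambda_j\hat P_j,
\]
with nonincreasing eigenvalues, $P_j=u_j\otimes u_j$ and $\hat P_j=\hat u_j\otimes\hat u_j$, where $(u_j)$ and $(\hat u_j)$ are orthonormal bases. The kernel of $\Sigma$ affects neither the data nor the prediction error, so we take all $\lambda_j$ to be positive. The associated quadratic forms are
\[
\|h\|_\Sigma^2=\langle h,\Sigma h\rangle=\E\langle h,X\rangle^2,\qquad
\|h\|_n^2=\langle h,\hat\Sigma h\rangle=\frac1n\sum_{i=1}^n\langle h,X_i\rangle^2.
\]
A subscript ${\le}\,k$ or ${>}\,k$ restricts a spectral sum to these indices, as in $\hat P_{\le k}=\sum_{j\le k}\hat P_j$, $\Sigma_{>k}=\sum_{j>k}\lambda_jP_j$ and $\tr_{>k}(\Sigma^2)=\sum_{j>k}\lambda_j^2$. For $0\le k<\dim\mathcal H$, a restriction that is understood from now on, let
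\[
U_k=\operatorname{span}(u_1,\dots,u_k),\qquad r_k=\frac{\tr_{>k}(\Sigma)}{\lambda_{k+1}}.
\]
Thus $r_k$ is the effective rank of $\Sigma_{>k}$.

\begin{assumption}\label{SubGauss}
For some constant $L$ and all $h\in\mathcal H$, we have $\|\langle h,X\rangle\|_{\psi_2}\le L\|h\|_\Sigma$.
\end{assumption}

Since $X$ is centered, the usual equivalence between definitions of sub-Gaussian variables \cite[Proposition 2.5.2]{V} provides a constant $K\ge1$, depending only on $L$, such that
\begin{equation}\label{EqMGF}
\forall h\in\mathcal H,\qquad \E e^{\langle h,X\rangle}\le e^{K\|h\|_\Sigma^2/2}.
\end{equation}
We fix $B=4096K^3$ and write $C$ for constants that depend only on $L$.

\subsection{Principal component regression}

The PCR estimator $\hat f_d$ minimizes $\sum_{i=1}^n(Y_i-\langle g,X_i\rangle)^2$ over all $g$ in $\operatorname{span}(\hat u_1,\dots,\hat u_d)$. We study its risk given the design,
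\[
R_d=\E\big(\|\hat f_d-f\|_\Sigma^2\,\big|\,X_1,\dots,X_n\big).
\]
The standard bias-variance decomposition takes the following form.

\begin{lemma}\label{LemBV}
Suppose that $\hat\lambda_j>0$ for all $j\le d$, and let $T=\sum_{j\le d}\hat\lambda_j^{-1/2}\hat P_j$. Then
\[
R_d=\|\hat P_{>d}f\|_\Sigma^2+\frac{\sigma^2}{n}\tr(T\Sigma T).
\]
\end{lemma}

\subsection{The bound in the classical regime}

\begin{thm}\label{ThmClassical}
Let Assumption~\ref{SubGauss} hold, and let $1\le d\le n/B$ satisfy $r_d\le Bn$. With probability at least $1-4e^{-n/B}$,
\[
R_d\le C\Big(\lambda_{d+1}\|f\|^2+\frac{\sigma^2d}{n}\Big).
\]
\end{thm}

This contains Theorem 1 of \cite{HW}, whose hypothesis is $\max(d,r_d)\le cn$, with $c=1/B$.

\subsection{The bound in the high-dimensional regime}

The second bound involves the Karhunen--Lo\`eve coefficients $\eta_j=\lambda_j^{-1/2}\langle X,u_j\rangle$ and the quantities
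\[
\tau_{k,d}=\sum_{j=k+1}^d\tr(\hat P_j\Sigma_{>k}).
\]

\begin{thm}\label{ThmHigh}
Let Assumption~\ref{SubGauss} hold, let the $\eta_j$ be independent, and let $0\le k\le n/B$ satisfy $r_k\ge Bn$. With probability at least $1-6e^{-n/B}$, we have
\begin{equation}\label{EqHigh1}
R_d\le C\Big(\frac{\tr_{>k}(\Sigma)}{n}\|f\|^2+\frac{\sigma^2k}{n}+\frac{\sigma^2\tau_{k,d}}{\tr_{>k}(\Sigma)}\Big)
\end{equation}
simultaneously for all $k\le d\le n$, and
\begin{equation}\label{EqHigh2}
\tau_{k,n}\le Cn\frac{\tr_{>k}(\Sigma^2)}{\tr_{>k}(\Sigma)}.
\end{equation}
\end{thm}

Theorem 2 of \cite{HW} concerns the index $k=j^*=\min\{j\ge0:r_j\ge Bn\}$, assuming $j^*\le cn$. It asserts \eqref{EqHigh2} with probability at least $1-Ce^{-cn}$. For $1\le t\le n$, it asserts \eqref{EqHigh1} with $t^2\sigma^2k/n$ in place of $\sigma^2k/n$ and with probability at least $1-Ce^{-ct}$. Both claims follow from Theorem~\ref{ThmHigh} with $c=1/B$.

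\begin{example}[Interpolation]
For $d=n$, PCR is the minimum-norm interpolator of \cite{BLLT}. On the event of Theorem~\ref{ThmHigh},
\[
R_n\le C\Big(\frac{\tr_{>k}(\Sigma)}{n}\|f\|^2+\frac{\sigma^2k}{n}+\sigma^2n\frac{\tr_{>k}(\Sigma^2)}{(\tr_{>k}(\Sigma))^2}\Big).
\]
\end{example}

\section{Main tools}\label{SecTools}

We need one deterministic and one probabilistic lemma. Apart from \eqref{EqMGF} and the min-max principle, we quote only the volume bound \cite[Corollary 4.2.13]{V}: for every $\delta>0$, the unit sphere of $\R^m$ contains a $\delta$-net with at most $(1+2/\delta)^m$ points.

\subsection{A deterministic risk bound}

\begin{lemma}\label{LemDet}
Let $0\le k\le d$, $\mu\ge\lambda_{k+1}$ and $\gamma>0$. Suppose that $\hat\lambda_j\ge\gamma$ for all $j\le d$, and that
\begin{align}
\|h\|_\Sigma^2&\le4\|h\|_n^2&&\text{for all }h\in U_k,\label{EqHead}\\
\|h\|_n^2&\le\mu\|h\|^2&&\text{for all }h\in U_k^\perp.\label{EqTail}
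\end{align}
Then
\[
R_d\le17\mu\|f\|^2+\frac{\sigma^2}{n}\Big(8k+\frac{9k\mu+\tau_{k,d}}{\gamma}\Big).
\]
\end{lemma}

\begin{proof}
For every $h\in\mathcal H$,
\[
\langle h,\Sigma_{\le k}h\rangle=\|P_{\le k}h\|_\Sigma^2\le4\|h-P_{>k}h\|_n^2\le8\|h\|_n^2+8\mu\|h\|^2,
\]
which is \eqref{EqKey}. Also $\Sigma_{>k}\preceq\mu I$. We apply these two inequalities to the terms in Lemma~\ref{LemBV}.

Since $U_k^\perp$ has codimension $k$, \eqref{EqTail} and the min-max principle give $\hat\lambda_{k+1}\le\mu$. Hence $h=\hat P_{>d}f$ satisfies $\|h\|_n^2\le\mu\|h\|^2$, and
\[
\|h\|_\Sigma^2\le8\|h\|_n^2+9\mu\|h\|^2\le17\mu\|f\|^2.
\]

Next, $T\hat\Sigma T=\hat P_{\le d}$ and $T^2\preceq\gamma^{-1}I$, so \eqref{EqKey} gives $T\Sigma_{\le k}T\preceq8(1+\mu/\gamma)I$. The operator on the left has rank at most $k$. Therefore
\[
\tr(T\Sigma_{\le k}T)\le8k(1+\mu/\gamma).
\]
Finally, using $\tr(\hat P_j\Sigma_{>k})\le\mu$ for $j\le k$,
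\[
\tr(T\Sigma_{>k}T)=\sum_{j\le d}\frac{\tr(\hat P_j\Sigma_{>k})}{\hat\lambda_j}\le\frac{k\mu+\tau_{k,d}}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Bounds for weighted sums of squares}

Call a finite or countable family $(\xi_l)$ of real random variables \emph{standard} if $\E\xi_l^2=1$ for all $l$ and
\begin{equation}\label{EqStandard}
\E\exp\Big(\sum_lb_l\xi_l\Big)\le\exp\Big(\frac K2\sum_lb_l^2\Big)
\end{equation}
for every finitely supported real family $(b_l)$. The next proof combines Gaussian linearization, as used by Hsu, Kakade, and Zhang \cite{HKZ}, with the classical net argument for extreme singular values (see, e.g., \cite{LPRT}).

\begin{lemma}\label{LemNet}
Let $(z_l)$ be random vectors in $\R^m$ such that $(\langle z_l,v\rangle)_l$ is standard for every unit vector $v$. Let $(a_l)$ be positive weights with finite sum $s$ and maximum $a$. Put $N(v)=(\sum_la_l\langle z_l,v\rangle^2)^{1/2}$, and let $t\ge m$.
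\begin{enumerate}
\item[(i)] With probability at least $1-e^{-t}$, all unit vectors $v$ satisfy $N(v)^2\le48K(s+at)$.
\item[(ii)] If the $z_l$ are independent and $s\ge Bat$, then, with probability at least $1-2e^{-t}$, all unit vectors $v$ satisfy $N(v)^2\ge s/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume that $a=1$. As $\E\sum_la_l\|z_l\|^2=ms<\infty$, the map $N$ is almost surely a seminorm. Let $M$ be its maximum on the unit sphere. For a fixed unit vector $v$, write $\xi_l=\langle z_l,v\rangle$. The exponential moment bounds below are derived for finite families and extend to countable ones by monotone limits.

(i) Let $(g_l)$ be independent $\mathcal N(0,1)$ variables, independent of $(\xi_l)$. Applying \eqref{EqStandard} conditionally on $(g_l)$ gives
\begin{align*}
\E e^{N(v)^2/(4K)}=\E\exp\Big(\sum_l\sqrt{\frac{a_l}{2K}}\,g_l\xi_l\Big)
&\le\E\exp\Big(\frac14\sum_la_lg_l^2\Big)\\
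&=\prod_l(1-a_l/2)^{-1/2}\le e^{s/2}.
\end{align*}
By Markov's inequality, $\P(N(v)^2>12K(s+t))\le e^{-3t}$. Take a $1/2$-net with at most $5^m\le e^{2t}$ points. With probability at least $1-e^{-t}$, we have $N^2\le12K(s+t)$ on the whole net. In that case $M\le\sqrt{12K(s+t)}+M/2$, which proves (i).

(ii) From $x^4\le24\cosh x$ and \eqref{EqStandard},
\[
\E\xi_l^4\le24K^2\,\E\cosh(\xi_l/\sqrt K)\le24\sqrt e\,K^2\le40K^2.
\]
Let $\theta=1/(160K^2)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E e^{-\theta a_l\xi_l^2}\le1-\theta a_l+20K^2\theta^2a_l^2\le e^{-7\theta a_l/8}.
\]
Independence, Markov's inequality and $s\ge Bt$ now yield
\[
\P\big(N(v)<\tfrac34\sqrt s\big)\le e^{(9/16-7/8)\theta s}=e^{-s/(512K^2)}\le e^{-8Kt}.
\]
For $\delta=1/(40\sqrt K)$, take a $\delta$-net with at most $(1+80\sqrt K)^m\le e^{5Kt}$ points. With probability at least $1-2e^{-t}$, we have $N\ge\frac34\sqrt s$ on this net and, by (i) and $t\le s$, also $M\le10\sqrt{Ks}$. Then $N\ge\frac34\sqrt s-\delta M\ge\frac12\sqrt s$ on the whole sphere.
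\end{proof}

\begin{corollary}\label{CorDesign}
Let Assumption~\ref{SubGauss} hold, let $0\le k\le n/B$, and set
\[
\mu=48K\Big(\lambda_{k+1}+\frac{\tr_{>k}(\Sigma)}{n}\Big).
\]
With probability at least $1-4e^{-n/B}$, we have \eqref{EqHead}, \eqref{EqTail} and
\begin{equation}\label{EqTrace}
\tr(\hat\Sigma\Sigma_{>k})\le96K\tr_{>k}(\Sigma^2).
\end{equation}
If the $\eta_j$ are independent and $r_k\ge Bn$, then, with probability at least $1-2e^{-n}$,
\begin{equation}\label{EqFloor}
\hat\lambda_n\ge\frac{\tr_{>k}(\Sigma)}{4n}.
\end{equation}
\end{corollary}

Versions of these four estimates appear in \cite[Theorem 4.6.1]{V}, \cite{TB}, \cite[Section 4.4]{HW} and \cite{BLLT}, respectively. Here they come from applying Lemma~\ref{LemNet} to the rows, columns and entries of one array.

\begin{proof}
Let $\eta_{ij}=\lambda_j^{-1/2}\langle X_i,u_j\rangle$. These variables are uncorrelated, and they form a standard family by \eqref{EqMGF} and the independence of the $X_i$. Taking $b_{ij}=b_iv_j$ or $b_{ij}=v_ib_j$ in \eqref{EqStandard} shows that $(\sum_{j\le k}v_j\eta_{ij})_i$ and $(\sum_{i\le n}v_i\eta_{ij})_j$ are standard for unit vectors $v$ in $\R^k$ and $\R^n$, respectively. So Lemma~\ref{LemNet} applies in each of the following cases.

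\emph{Rows.} For $k=0$, \eqref{EqHead} is trivial. Otherwise take the independent vectors $z_i=(\eta_{ij})_{j\le k}$, weights $1/n$ and $t=n/B\ge k$, so that $s=1=Bat$. For $h=\sum_{j\le k}\lambda_j^{-1/2}v_ju_j$, we have $\|h\|_\Sigma=\|v\|$ and $\|h\|_n=N(v)$. Thus (ii) gives \eqref{EqHead}.

\emph{Columns.} Take $z_j=(\eta_{ij})_{i\le n}$ for $j>k$, weights $\lambda_j/n$ and $t=n$, so that $s=\tr_{>k}(\Sigma)/n$ and $at=\lambda_{k+1}$. Define $A:\R^n\to\mathcal H$ by $Av=n^{-1/2}\sum_iv_iX_i$. Then $\hat\Sigma=AA^*$ and $N(v)=\|P_{>k}Av\|$. By (i), the operator $P_{>k}A$ has norm at most $\sqrt\mu$. So does its adjoint $A^*P_{>k}$, which is \eqref{EqTail}. Under the additional hypotheses, the $z_j$ are independent and $s\ge Bat$. Then (ii) gives $\|Av\|^2\ge N(v)^2\ge s/4$ for all unit vectors $v$. This implies \eqref{EqFloor}, because $A^*A$ and $AA^*$ have the same nonzero eigenvalues.

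\emph{Entries.} Take the scalars $z_{ij}=\eta_{ij}$ for $i\le n$ and $j>k$, weights $\lambda_j^2/n$ and $t=n$. Then $N(1)^2=\tr(\hat\Sigma\Sigma_{>k})$ and $at=\lambda_{k+1}^2\le\tr_{>k}(\Sigma^2)=s$. Thus (i) gives \eqref{EqTrace}.

The failure probabilities of \eqref{EqHead}, \eqref{EqTail} and \eqref{EqTrace} sum to at most $2e^{-n/B}+2e^{-n}\le4e^{-n/B}$.
\end{proof}

\section{Proofs}\label{SecProofs}

\subsection{Proof of Lemma~\ref{LemBV}}

The normal equations and \eqref{EqModel} give
\[
\hat f_d=T^2\Big(\frac1n\sum_{i=1}^nY_iX_i\Big)=\hat P_{\le d}f+\frac1n\sum_{i=1}^n\epsilon_iT^2X_i.
\]
Given the design, $\hat f_d-f$ therefore has mean $-\hat P_{>d}f$ and covariance operator $(\sigma^2/n)T^2\hat\Sigma T^2=(\sigma^2/n)T^2$. Hence $R_d=\|\hat P_{>d}f\|_\Sigma^2+(\sigma^2/n)\tr(\Sigma T^2)$.\qed

\subsection{Proof of Theorem~\ref{ThmClassical}}

Work on the first event of Corollary~\ref{CorDesign} with $k=d$. Since $r_d\le Bn$, we have $\mu\le48K(1+B)\lambda_{d+1}$. By \eqref{EqHead}, $\|h\|_n^2\ge\lambda_d\|h\|^2/4$ on the $d$-dimensional space $U_d$, so $\hat\lambda_d\ge\lambda_d/4$ by the min-max principle. Lemma~\ref{LemDet} with $\gamma=\lambda_d/4$ gives the result, because $\mu/\gamma\le192K(1+B)$ and $\tau_{d,d}=0$.\qed

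\subsection{Proof of Theorem~\ref{ThmHigh}}

Work on the intersection of the two events of Corollary~\ref{CorDesign}, and let $\gamma=\tr_{>k}(\Sigma)/(4n)$. By \eqref{EqFloor}, $\hat\lambda_j\ge\gamma$ for all $j\le n$. Since $r_k\ge n$, we have $\mu\le384K\gamma$. Lemma~\ref{LemDet} now gives \eqref{EqHigh1} for every $k\le d\le n$. Moreover,
\begin{equation}\label{EqLast}
\gamma\,\tau_{k,n}\le\sum_{j\le n}\hat\lambda_j\tr(\hat P_j\Sigma_{>k})=\tr(\hat\Sigma\Sigma_{>k}),
\end{equation}
so \eqref{EqHigh2} follows from \eqref{EqTrace}.\qed

\end{document}
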